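# A SHORT PROOF OF FIXED-DOMAIN CONSISTENCY FOR MULTIPLICATIVE MATÉRN-TYPE GAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

Loh [*Ann. Statist.* **33** (2005) 2344–2394] studied the consistency of sieve maximum likelihood estimators for a multiplicative Matérn-type Gaussian random field of smoothness $3/2$, observed on a regular grid in $[0,1]^d$ with $d\ge3$. His argument requires a closed form for the likelihood and extensive computer algebra. This article proves weak consistency using Bessel's inequality, Chebyshev's inequality and monotonicity. With the parameters confined to a known compact box, the proof covers every $d\ge2$, every known smoothness and every sieve exponent, as well as the estimator without a sieve. Loh's theorem also contains a likelihood ratio assertion. This is shown to require a condition on the reference point, and it is proved under a condition that is necessary and sufficient.

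**1. Introduction.** Gaussian random fields whose covariance function factors over the coordinates have been standard models for computer experiments since the work of Sacks, Welch, Mitchell and Wynn [7]. To allow a finite degree of differentiability, Stein [9] recommended factors of Matérn type. The resulting model is a mean-zero Gaussian random field $X(x)$, $x\in[0,1]^d$, with

$$\operatorname{Cov}(X(x),X(y))=\phi^d\prod_{t=1}^d k_{\theta_t}(x_t-y_t), \tag{1}$$

where, for $s>0$,

$$k_s(x)=\frac{\pi^{1/2}(s|x|)^\alpha K_\alpha(s|x|)}{2^{\alpha-1}\Gamma(\alpha+1/2)s^{2\alpha}}=\int_{\mathbb R}\frac{e^{i\omega x}}{(s^2+\omega^2)^{\alpha+1/2}}\,d\omega. \tag{2}$$

Here $K_\alpha$ is the modified Bessel function. The second equality is the usual spectral representation (see [10], Chapter 2), and only the integral will be used.

The smoothness $\alpha>0$ is known. The unknown parameters $\phi$ and $\theta=(\theta_1,\ldots,\theta_d)$ lie in the interiors of the known sets

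$$\Phi=[\beta_{0,0},\beta_{1,0}],\qquad \Theta=\prod_{t=1}^d[\beta_{0,t},\beta_{1,t}],\qquad 0<\beta_{0,t}<\beta_{1,t}<\infty .$$

The data are the values $X(i_1/n,\ldots,i_d/n)$, $1\le i_t\le n$, listed in lexicographic order in a vector $X_n$. Put

$$M_s=\bigl(k_s((j-l)/n)\bigr)_{1\le j,l\le n},\qquad S_\theta=\bigotimes_{t=1}^d M_{\theta_t}.$$

Then $X_n\sim N_{n^d}(0,\phi^dS_\theta)$, and the likelihood $L_n$ at a trial value $(\tilde\phi,\tilde\theta)$ is given by

$$-2\log L_n(\tilde\phi,\tilde\theta)=n^d\log(2\pi\tilde\phi^d)+n^{d-1}\sum_{t=1}^d\log\det M_{\tilde\theta_t}+\tilde\phi^{-d}X_n'S_{\tilde\theta}^{-1}X_n. \tag{3}$$

For $\alpha=1/2$ the factors in (1) are exponential. In that case Ying [13] obtained consistency and asymptotic normality of the maximum likelihood estimator, and van der Vaart [11] obtained its efficiency when $d=2$. Loh [6] took up the case $\alpha=3/2$, $d\ge3$, and maximized $L_n$ over the lattice sieve

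$$(\Phi\times\Theta)\cap n^{-\nu}\mathbb Z^{d+1}, \tag{4}$$

with $0<\nu<(d-2)/(d+1)$. His main result, Theorem 10 of [6], states that the maximizer is weakly consistent. The argument finds the determinant and every cofactor of $M_s$ in closed form, and then expands several traces with *Mathematica*. We know of no other proof. Likelihood theory has since advanced considerably for isotropic Matérn fields [3, 5, 12, 14], but the recent general theory of Castruccio [2] excludes multiplicative models.

This article gives a short proof of consistency that uses no result from [6]. It applies to all $d\ge2$, $\alpha>0$ and $\nu>0$, and to maximization over the whole of $\Phi\times\Theta$. The reason for the saving is that the determinants and traces need not be evaluated. It is enough to know that the eigenvalues of $M_u^{-1}M_s$ differ from 1 by a total amount comparable to $|s-u|$, uniformly in $n$.

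The tools have earlier sources. Pointwise bounds on band-limited functions, such as (9) below, belong to the classical theory of equivalent Gaussian measures (Skorokhod and Yadrenko [8]; Ibragimov and Rozanov [4], Chapter III; see also the proof sketch of Theorem 1 in [1]). There they control a Hilbert–Schmidt norm, and here we use them to control a trace norm. Du, Zhang and Mandrekar [3] and Wang and Loh [12] used related spectral estimates for Matérn likelihoods. Monotonicity of the quadratic form in the range parameter is due to Kaufman and Shaby [5], in the isotropic setting. The separation of the expected log-likelihood into a term of order $n^d$ for $\phi$ and a term of order $n^{d-1}$ for $\theta$ already appears in [6].

REMARK. Theorem 10 of [6] deduces consistency from a likelihood ratio assertion: away from the true parameter, the likelihood on the sieve is negligible relative to its value at a reference sieve point within $n^{-\nu}$ of the truth. We prove this for every such reference point if $\nu>1/2$, and for a suitably chosen one whatever the value of $\nu>0$. For $\nu\le1/2$ the assertion is false if the reference point is arbitrary. Theorem 2 determines exactly which reference points are valid. The consistency statement needs no amendment.

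Section 2 proves the eigenvalue bounds. In Section 3 they yield a uniform approximation of the log-likelihood (Theorem 1). Section 4 derives consistency and the likelihood ratio assertion (Theorem 2) and specializes them to the sieve (4). Appendix A records an elementary lemma on monotone functions.

Throughout, $|\cdot|$ is the maximum norm on vectors. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$, $d$, $\Phi$ and $\Theta$ and may change from line to line. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

**2. Eigenvalues.** Let $J=[\min_{t\ge1}\beta_{0,t},\max_{t\ge1}\beta_{1,t}]$, $p=\alpha+1/2$ and $g_s(\omega)=(s^2+\omega^2)^{-p}$. For $v\in\mathbb R^n$ write $P_v(\omega)=\sum_{l=1}^n v_le^{i\omega l/n}$. By (2),

$$v'M_sw=\int_{\mathbb R}P_v(\omega)\overline{P_w(\omega)}\,g_s(\omega)\,d\omega\qquad\forall\,v,w\in\mathbb R^n. \tag{5}$$

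In particular, $M_s$ is positive definite. Since $g_s/g_u$ is bounded away from $0$ and $\infty$ for $s,u\in J$, and $g_s$ decreases in $s$, we also have

$$cM_u\preceq M_s\preceq CM_u\quad\forall\,s,u\in J,\qquad\qquad M_u\preceq M_s\quad\text{if }s\le u. \tag{6}$$

PROPOSITION 1. *For $s,u\in J$, let $\lambda_j=\lambda_j(s,u)$, $1\le j\le n$, be the eigenvalues of $M_u^{-1}M_s$. Then $c\le\lambda_j\le C$ and*

$$c|s-u|\le\max_{1\le j\le n}|\lambda_j-1|\le\sum_{j=1}^n|\lambda_j-1|\le C|s-u|. \tag{7}$$

PROOF. The smallest and largest $\lambda_j$ are the extreme values of $v'M_sv/v'M_uv$, so (6) gives $c\le\lambda_j\le C$. At $v=(1,0,\ldots,0)'$ this quotient equals $k_s(0)/k_u(0)=(u/s)^{2\alpha}$. Hence

$$\max_j|\lambda_j-1|\ge|(u/s)^{2\alpha}-1|\ge c|s-u|.$$

For the upper bound, choose real eigenvectors $v^{(1)},\ldots,v^{(n)}$ of $M_u^{-1}M_s$ that are orthonormal for the inner product $v'M_uw$, and put $P_j=P_{v^{(j)}}$. By (5), the functions $P_j$ are orthonormal in $L^2(g_u(\omega)\,d\omega)$, and

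$$\lambda_j-1=\int_{\mathbb R}|P_j(\omega)|^2[g_s(\omega)-g_u(\omega)]\,d\omega. \tag{8}$$

Fix a Schwartz function $\psi$ with $\int\psi(y)e^{iyx}\,dy=1$ for all $x\in[0,1]$. It is obtained by Fourier inversion from a smooth, compactly supported function equal to 1 on $[0,1]$. As all the points $l/n$ lie in $[0,1]$,

$$P_j(\omega)=\int_{\mathbb R}P_j(y)\psi(y-\omega)\,dy.$$

Thus $P_j(\omega)$ is the inner product, in $L^2(g_u(y)\,dy)$, of $P_j$ with $y\mapsto\overline{\psi(y-\omega)}/g_u(y)$. Bessel's inequality gives

$$\sum_{j=1}^n|P_j(\omega)|^2\le\int_{\mathbb R}|\psi(y)|^2[u^2+(\omega+y)^2]^p\,dy\le C(1+\omega^2)^p, \tag{9}$$

where we used $1+(\omega+y)^2\le2(1+\omega^2)(1+y^2)$. By the mean value theorem, $|g_s(\omega)-g_u(\omega)|\le C|s-u|(1+\omega^2)^{-p-1}$. It now follows from (8) and (9) that

$$\sum_{j=1}^n|\lambda_j-1|\le C|s-u|\int_{\mathbb R}\frac{d\omega}{1+\omega^2},$$

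which completes the proof of (7). □

**3. Approximation of the log-likelihood.** Let $f(x)=x-1-\log x$ for $x>0$, and define

$$F(\tilde\phi)=f(\phi^d/\tilde\phi^d),\qquad \Lambda_n(\tilde\phi,\tilde\theta)=\frac{2}{n^{d-1}}\log\frac{L_n(\phi,\theta)}{L_n(\tilde\phi,\tilde\theta)}.$$

The function $F$ is continuous, vanishes at $\phi$, and is strictly decreasing to the left of $\phi$ and strictly increasing to the right.

THEOREM 1. *Let $d\ge2$ and $\alpha>0$. There exist constants $c_1,C_1>0$, nonrandom functions $G_n$ on $\Theta$ with*

$$c_1|\tilde\theta-\theta|^2\le G_n(\tilde\theta)\le C_1|\tilde\theta-\theta|^2, \tag{10}$$

*and nonnegative random variables $U_n=O_p(1)$ and $V_n=o_p(1)$ such that, simultaneously for all $(\tilde\phi,\tilde\theta)\in\Phi\times\Theta$,*

$$|\Lambda_n(\tilde\phi,\tilde\theta)-nF(\tilde\phi)-G_n(\tilde\theta)|\le|\tilde\phi-\phi|\,U_n+V_n. \tag{11}$$

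PROOF. Write $r=\phi^d/\tilde\phi^d$, $\lambda_{t,j}=\lambda_j(\theta_t,\tilde\theta_t)$ and

$$a_t=\sum_{j=1}^n(\lambda_{t,j}-1)=\operatorname{tr}(M_{\tilde\theta_t}^{-1}M_{\theta_t})-n.$$

Define

$$A_n(\tilde\theta)=\sum_{t=1}^da_t,\qquad G_n(\tilde\theta)=\sum_{t=1}^d\sum_{j=1}^nf(\lambda_{t,j}),$$

$$Q_n(\tilde\theta)=\phi^{-d}X_n'S_{\tilde\theta}^{-1}X_n,\qquad W_n(\tilde\theta)=n^{1-d}[Q_n(\tilde\theta)-Q_n(\theta)].$$

Proposition 1 shows that $|a_t|\le C$. It also gives (10), because $f(x)$ lies between two positive multiples of $(x-1)^2$ on any compact subset of $(0,\infty)$.

With $H_n=n^{1-d}[Q_n(\theta)-n^d]$, equation (3) yields the identity

$$\begin{aligned}\Lambda_n(\tilde\phi,\tilde\theta)&=-n\log r-\sum_{t,j}\log\lambda_{t,j}+n^{1-d}[rQ_n(\tilde\theta)-Q_n(\theta)]\\&=nF(\tilde\phi)+G_n(\tilde\theta)+(r-1)[H_n+A_n(\tilde\theta)]+r[W_n(\tilde\theta)-A_n(\tilde\theta)].\end{aligned}$$

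Since $Q_n(\theta)$ is chi-squared with $n^d$ degrees of freedom, $EH_n^2=2n^{2-d}\le2$. Moreover, $r\le C$ and $|r-1|\le C|\tilde\phi-\phi|$. Hence (11) holds with

$$U_n=C(1+|H_n|)=O_p(1),\qquad V_n=C\sup_{\tilde\theta\in\Theta}|W_n(\tilde\theta)-A_n(\tilde\theta)|.$$

To show that $V_n=o_p(1)$, we check the three hypotheses of Lemma A.1 (see Appendix A).

(i) Fix $\tilde\theta$. The eigenvalues of the Kronecker product $S_{\tilde\theta}^{-1}S_\theta$ are $\mu_{\mathbf j}=\prod_t\lambda_{t,j_t}$, where $\mathbf j\in\{1,\ldots,n\}^d$. Diagonalizing $S_\theta^{1/2}S_{\tilde\theta}^{-1}S_\theta^{1/2}$, we may write

$$W_n(\tilde\theta)=n^{1-d}\sum_{\mathbf j}(\mu_{\mathbf j}-1)Z_{\mathbf j}^2$$

with independent standard normal $Z_{\mathbf j}$. The $\lambda_{t,j}$ are bounded, so $(\mu_{\mathbf j}-1)^2\le C\sum_t(\lambda_{t,j_t}-1)^2$. Therefore, by (7),

$$EW_n(\tilde\theta)=n\Bigl[\prod_{t=1}^d\Bigl(1+\frac{a_t}{n}\Bigr)-1\Bigr]=A_n(\tilde\theta)+O(n^{-1}),$$

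$$\operatorname{Var}W_n(\tilde\theta)=2n^{2-2d}\sum_{\mathbf j}(\mu_{\mathbf j}-1)^2\le Cn^{1-d}\sum_{t,j}(\lambda_{t,j}-1)^2\le Cn^{1-d}.$$

By Chebyshev's inequality, $W_n(\tilde\theta)-A_n(\tilde\theta)\to0$ in probability.

(ii) If $s\le u$, then $M_s^{-1}\preceq M_u^{-1}$ by (6). Now $S_{\tilde\theta}^{-1}=\bigotimes_tM_{\tilde\theta_t}^{-1}$, and Kronecker products of positive semidefinite matrices are positive semidefinite. So the continuous function $W_n$ is nondecreasing in each coordinate.

(iii) For $s\le u$ in $J$, the relations $0\preceq M_u^{-1}-M_s^{-1}$ and $M_{\theta_t}\preceq CM_s$, together with (7), give

$$\begin{aligned}0\le\operatorname{tr}[(M_u^{-1}-M_s^{-1})M_{\theta_t}]&\le C\operatorname{tr}[(M_u^{-1}-M_s^{-1})M_s]\\&=C\sum_{j=1}^n[\lambda_j(s,u)-1]\le C(u-s).\end{aligned}$$

Thus $A_n$ has a Lipschitz constant that does not depend on $n$.

Lemma A.1 now gives $V_n=o_p(1)$. □

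**4. Sieve maximum likelihood estimation.** The arithmetic form of the sieve plays no part in consistency, so we work with a wider class.

DEFINITION. A *product sieve* is a sequence of nonrandom compact sets $\Omega_n=\Phi_n\times\Theta_n\subseteq\Phi\times\Theta$ such that the distance from each point of $\Phi\times\Theta$ to $\Omega_n$ tends to 0.

Examples are the lattice (4), for any $\nu>0$, and $\Omega_n=\Phi\times\Theta$. We take $n$ large enough that $\Omega_n$ is nonempty. Let $(\hat\phi_n,\hat\theta_n)$ be any measurable maximizer of $L_n$ over $\Omega_n$, and let $\phi_n^*$ be a minimizer of $F$ over $\Phi_n$. Then $F(\phi_n^*)\to0$, and hence $\phi_n^*\to\phi$. For $\varepsilon>0$, put

$$\Omega_{n,\varepsilon}=\{(\tilde\phi,\tilde\theta)\in\Omega_n:\max(|\tilde\phi-\phi|,|\tilde\theta-\theta|)\ge\varepsilon\}.$$

The supremum of $L_n$ over an empty set is taken to be 0.

THEOREM 2. *Let $d\ge2$ and $\alpha>0$, and let $\Omega_n$ be a product sieve.*

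(a) *$(\hat\phi_n,\hat\theta_n)\to(\phi,\theta)$ in probability as $n\to\infty$.*

(b) *Let $(\bar\phi_n,\bar\theta_n)\in\Omega_n$ be nonrandom points converging to $(\phi,\theta)$. Then*

$$\lim_{n\to\infty}P\left\{\frac{\sup_{\Omega_{n,\varepsilon}}L_n}{L_n(\bar\phi_n,\bar\theta_n)}\le\varepsilon\right\}=1\qquad\forall\,\varepsilon>0 \tag{12}$$

*holds if and only if $\Delta_n=n[F(\bar\phi_n)-F(\phi_n^*)]\to0$.*

PROOF. We begin with (b). Write $m_n=nF(\phi_n^*)$. By Theorem 1,

$$\Lambda_n(\bar\phi_n,\bar\theta_n)=m_n+\Delta_n+o_p(1). \tag{13}$$

Let $T_n=\{\tilde\phi\in\Phi_n:F(\tilde\phi)\le F(\phi_n^*)+n^{-1/2}\}$ and $\delta_n=\max_{\tilde\phi\in T_n}|\tilde\phi-\phi|$. Since $F$ is continuous and vanishes only at $\phi$, we have $\delta_n\to0$.

Fix $\varepsilon>0$, take $n$ so large that $\delta_n<\varepsilon$, and let $(\tilde\phi,\tilde\theta)\in\Omega_{n,\varepsilon}$. If $\tilde\phi\in T_n$, then necessarily $|\tilde\theta-\theta|\ge\varepsilon$. Theorem 1 therefore gives

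$$\Lambda_n(\tilde\phi,\tilde\theta)-m_n\ge\begin{cases}c_1\varepsilon^2-\delta_nU_n-V_n,&\text{if }\tilde\phi\in T_n,\\ n^{1/2}-CU_n-V_n,&\text{if }\tilde\phi\notin T_n.\end{cases} \tag{14}$$

Suppose that $\Delta_n\to0$. By (13) and (14), with probability tending to 1, we have $\Lambda_n-\Lambda_n(\bar\phi_n,\bar\theta_n)\ge c_1\varepsilon^2/2$ throughout $\Omega_{n,\varepsilon}$. On this event the ratio in (12) is at most $\exp(-c_1\varepsilon^2n^{d-1}/4)$. This bound tends to 0, so (12) holds.

Conversely, suppose that $\Delta_n\not\to0$. As $\Delta_n\ge0$, there is a subsequence along which $\Delta_n\ge\gamma>0$. Choose $\theta^\circ\in\Theta$ with $0<C_1|\theta^\circ-\theta|^2<\gamma/2$, and choose $\theta_n^\circ\in\Theta_n$ converging to $\theta^\circ$. Let $0<\varepsilon<\min(1,|\theta^\circ-\theta|)$. Then $(\phi_n^*,\theta_n^\circ)\in\Omega_{n,\varepsilon}$ for large $n$, and Theorem 1 gives

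$$\Lambda_n(\phi_n^*,\theta_n^\circ)\le m_n+\gamma/2+o_p(1).$$

Comparison with (13) shows that, along the subsequence, the ratio in (12) exceeds 1 with probability tending to 1. So (12) fails, and (b) is proved.

For (a), apply (b) with $\bar\phi_n=\phi_n^*$, for which $\Delta_n=0$, and with any $\bar\theta_n\in\Theta_n$ converging to $\theta$. If $\varepsilon<1$, then on the event in (12) no maximizer of $L_n$ over $\Omega_n$ belongs to $\Omega_{n,\varepsilon}$. □

We now return to the lattice sieve. The setting of Theorem 10 of [6] is the case $\alpha=3/2$, $d\ge3$, $\nu<(d-2)/(d+1)$ of the next result.

COROLLARY 1. *Let $d\ge2$, $\alpha>0$ and $\nu>0$, and let $\Omega_n$ be the sieve (4). Then $(\hat\phi_n,\hat\theta_n)$ is weakly consistent. Furthermore, consider nonrandom points $(\bar\phi_n,\bar\theta_n)\in\Omega_n$ such that, for large $n$,*

$$|\bar\phi_n-\phi|<n^{-\nu},\qquad|\bar\theta_n-\theta|<n^{-\nu}. \tag{15}$$

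(a) *The choice $\bar\phi_n=\phi_n^*$ is permitted by (15), and with it (12) holds for every permitted $\bar\theta_n$.*

(b) *If $\nu>1/2$, then (12) holds for every choice permitted by (15).*

(c) *If $\nu\le1/2$, then (12) fails for the permitted choice $\bar\phi_n=\lceil\phi n^\nu\rceil n^{-\nu}$.*

PROOF. Consistency is Theorem 2(a). Since $F$ is strictly monotone on each side of $\phi$, for large $n$ the point $\phi_n^*$ equals $\lfloor\phi n^\nu\rfloor n^{-\nu}$ or $\lceil\phi n^\nu\rceil n^{-\nu}$. With Theorem 2(b), this gives (a).

By Taylor's formula,

$$F(\tilde\phi)=[\kappa+o(1)](\tilde\phi-\phi)^2\quad\text{as }\tilde\phi\to\phi,\qquad\kappa=\frac{d^2}{2\phi^2}.$$

Hence (15) implies $\Delta_n=O(n^{1-2\nu})$, which gives (b).

If $\nu\le1/2$, the sequence $\phi n^\nu$ tends to infinity with increments tending to 0. Its fractional part therefore lies in $(0,1/4)$ for infinitely many $n$. For these $n$, the choice in (c) has $\bar\phi_n-\phi>3n^{-\nu}/4$, while $\lfloor\phi n^\nu\rfloor n^{-\nu}$ is within $n^{-\nu}/4$ of $\phi$. Along this subsequence,

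$$\Delta_n\ge\Bigl[\frac{9\kappa}{16}-\frac{\kappa}{16}+o(1)\Bigr]n^{1-2\nu},$$

which does not tend to 0. Now (c) follows from Theorem 2(b). □

REMARK. Part (c) has a simple explanation. Rounding $\phi$ in the wrong direction can lower the log-likelihood by an amount of order $n^{d-2\nu}$, whereas a fixed error in $\theta$ lowers it only by an amount of order $n^{d-1}$. The corresponding step in [6] is (28)–(29) there, where the term $f(\phi^d/\bar\phi^d)$ is treated as negligible relative to $1/n$.

REMARK. The regular spacing of the observations was used only through the fact that the points $l/n$ are distinct and lie in $[0,1]$. The same proofs therefore apply to any nonrandom product design with $n$ distinct points of $[0,1]$ on each axis. The condition $d\ge2$ cannot be dropped, since $\theta_1$ is not consistently estimable when $d=1$ (see [14]).

## APPENDIX A

The following is the familiar argument behind the theorems of Pólya and of Glivenko and Cantelli.

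LEMMA A.1. *Let $W_n$ be continuous random functions and $A_n$ nonrandom functions on $\Theta$. Suppose that*

(i) *$W_n(\tilde\theta)-A_n(\tilde\theta)\to0$ in probability for each $\tilde\theta\in\Theta$;*

(ii) *each $W_n$ is nondecreasing in every coordinate;*

(iii) *the $A_n$ have a common Lipschitz constant $\ell$.*

*Then $\sup_\Theta|W_n-A_n|\to0$ in probability.*

PROOF. Given $\delta>0$, divide $\Theta$ into finitely many boxes with sides at most $\delta$, and let $D$ be the set of their vertices. On each box, $W_n$ lies between its values at the lowest and highest vertices, while $A_n$ varies by at most $\ell\delta$. Hence

$$\sup_\Theta|W_n-A_n|\le\max_D|W_n-A_n|+\ell\delta.$$

The maximum over the finite set $D$ tends to 0 in probability, and $\delta$ is arbitrary. □
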